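# Detrended Multilevel Monte Carlo Metamodeling and the Minimax Cost of Variance Function Estimation for Rough Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Monte Carlo (MLMC) metamodeling estimates a variance function by smoothing sample variances obtained with common random numbers. This work shows that doing so can cost polynomially more than necessary, and determines the optimal cost. We consider outputs on the $d$-dimensional unit cube with smoothness $\nu<d/2$ in fourth mean. The reproducing kernel space of their covariance has smoothness $t\in[\nu,\nu+d/2]$, and their variance function has smoothness $\alpha$. We find the exact order, logarithms included, of the worst-case number of runs that adaptive procedures need to reach a given mean integrated squared error. For $\alpha\ge t$ it is the classical MLMC order. For $\alpha<t$ it is polynomially smaller. In that range it is below the cost of every linear smoother of sample variances with output-independent design and weights, and below the cost of estimating an equally smooth mean function. The optimal estimator removes a level-dependent local trend from each replication before squaring. A fixed-budget version needs only an upper bound on the smoothness parameters and loses at most one logarithmic factor.

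## 1. Introduction

The variance of a simulation output, viewed as a function of the input, is needed in robust optimization, heteroscedastic prediction and global sensitivity analysis. Simulation runs are expensive, so the basic design question is how many of them this function requires and how they should be used.

MLMC gives the best general answer known. It goes back to work on parametric integration, for which Heinrich and Sindambiwe (1999) also proved lower bounds [12], and to Giles (2008) for path simulation [10]. Rosenbaum and Staum (2017) turned it into a metamodeling method for mean functions [16]. Bierig and Chernov (2015) and Mycek and De Lozzo (2019) analyzed multilevel sample variances [4, 14].

Zhang and Chen (2025) developed MLMC metamodeling for variance functions [19]. They reach a mean integrated squared error (MISE) of $\epsilon^2$ with $\mathcal O(\epsilon^{-2})$ runs when a design parameter $\phi$ is below one, and with $\mathcal O(\epsilon^{-2\phi})$ runs when $\phi>1$. For Lipschitz outputs on regular grids, $\phi=d/2$. These are the orders obtained for mean functions, and the authors identify their growth with $d$ as a limitation. More generally, for outputs of smoothness $\nu<d/2$ and a target of smoothness $\alpha\ge\nu$, the MLMC complexity theorem [7] gives the cost

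$$\epsilon^{-2-(d-2\nu)/\alpha}. \tag{1.1}$$

This work shows that variance functions obey a different law. Split a centered output into a coarse part and a fine part. In its square, the product of the two parts causes most of the sampling noise at fine levels. That product may nevertheless carry little of the variance function, because a coarse field has few degrees of freedom with which to be correlated with the fine part. A pointwise sample variance cannot separate this product from the other terms. Common random numbers can, since each replication can be detrended before it is squared.

Several ingredients have precedents. Splitting a product by scales is the paraproduct idea of Bony [5], and learning variance parameters from increments within a path is classical [13]. The closest multilevel work is by Harbrecht et al. (2021), who combine MLMC with the tapering of wavelet covariance matrices [11]; see also Dölz (2023) [9]. The former treats Gaussian fields with pseudodifferential covariance, and both estimate the whole covariance. Minimax rates are also known for mean functions and covariance kernels of noisy functional data [6, 3], and for variance functions under independent errors [18]. Those results concern non-adaptive designs. To our knowledge, the rates below have not appeared before.

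We make three contributions, all for $0<\nu<d/2$ and under Assumptions 3.1–3.3. First, we determine the exact order of the minimax cost among all adaptive procedures (Theorem 3.7). It involves a parameter absent from (1.1), the smoothness $t$ of the reproducing kernel space of the covariance. When $\alpha<t$, it is smaller than (1.1) and has a phase transition at $(d-2\nu)^2=4\nu t$. Second, we prove that (1.1) is the exact cost both for output-independent linear smoothing of sample variances and for estimating a mean function (Theorem 3.8). For example, with the Matérn value $t=\nu+d/2$ and $\phi=d/(2\nu)>3$, the exponent $2\phi$ can be lowered to $1+\phi$ by linear smoothing, while the optimum is $\phi$. Third, we attain the optimum up to a logarithm given only an upper bound on the smoothness parameters (Theorem 5.2).

Section 2 introduces the estimator. Section 3 analyzes it and states the complexity theorems. Section 4 proves the lower bounds, Section 5 gives two procedures, and Section 6 concludes.

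## 2. Detrended Multilevel Monte Carlo Metamodeling

### 2.1. The Basic Setup

Let $\Theta=[0,1)^d$ and let $\mathcal Y(\theta,\omega)$ be a jointly measurable simulation output. Write $\mu(\theta)=\mathbb E\mathcal Y(\theta)$, $Z=\mathcal Y-\mu$ and $\mathbb V(\theta)=\mathbb EZ(\theta)^2$. Independent random number streams $\omega_1,\omega_2,\dots$ are available. A *run* selects a pair $(\theta,m)$ and returns $\mathcal Y(\theta,\omega_m)$.

A *procedure with budget $T$* makes at most $T$ runs, each of which may depend on earlier outputs and on independent randomization. It returns an estimator $\widehat{\mathbb V}$, whose error is

$$\operatorname{MISE}(\widehat{\mathbb V})=\mathbb E\|\widehat{\mathbb V}-\mathbb V\|^2 .$$

Here $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L^2(\Theta)$. For a random variable, $|\xi|_p=(\mathbb E|\xi|^p)^{1/p}$. Constants in $\lesssim$ and $\asymp$ depend only on the dimension and on the fixed parameters $r,\nu,t,\sigma$ introduced below.

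A *linear smoother of sample variances* has the form

$$\widehat{\mathbb V}=w_0+\sum_p w_p\mathcal V_p, \tag{2.1}$$

where $w_p\in L^2(\Theta)$ and $\mathcal V_p$ is the sample variance at a point $\theta_p$ over a set of at least two streams. The points, stream sets and weights may be random, but they are independent of the outputs. Stream sets may overlap and weights may have either sign. The estimator of [19] has this form for any prespecified design and weights.

### 2.2. Variance Function Estimation via Detrending

Fix an integer $r\ge1$ and put $h_\ell=2^{-\ell}$. Let $\mathcal Q_\ell$ be the partition of $\Theta$ into dyadic cubes of side $h_\ell$. Let $\mathcal S_\ell$ and $\mathcal S_\ell^{(2)}$ be the spaces of piecewise polynomials on $\mathcal Q_\ell$ of total degree at most $r-1$ and $2r-2$, respectively.

Choose a unisolvent set of nodes in $\Theta$ and rescale it to each cube. This defines an interpolation operator $I_\ell$ onto $\mathcal S_\ell$. Set $I_{-1}=0$.

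Let $\Pi_\ell$ be the orthogonal projection onto $\mathcal S^{(2)}_\ell$, and let $\Delta_\ell=\Pi_{\ell+1}-\Pi_\ell$. These are the mutually orthogonal multiwavelet projections of Alpert [1]. The kernel $K_\ell(\theta,x)$ of $\Delta_\ell$ vanishes unless $\theta$ and $x$ lie in the same cube of $\mathcal Q_\ell$. By scaling, $\|K_\ell(\cdot,x)\|^2\lesssim h_\ell^{-d}$.

Draw an independent uniform point $U_Q$ in every $Q\in\mathcal Q_\ell$ and set

$$\widehat\Delta_\ell F=h_\ell^d\sum_{Q\in\mathcal Q_\ell}F(U_Q)K_\ell(\cdot,U_Q).$$

The summands have disjoint supports, so for fixed $F$,

$$\mathbb E\widehat\Delta_\ell F=\Delta_\ell F,\qquad \mathbb E\|\widehat\Delta_\ell F\|^2\lesssim\|F\|^2. \tag{2.2}$$

One *replication* uses two fresh streams and forms

$$W=\frac{\mathcal Y(\cdot,\omega)-\mathcal Y(\cdot,\omega')}{\sqrt2}.$$

This field is centered and has the covariance of $\mathcal Y$. For $-1\le j\le\ell$, the *refinement at level $\ell$, detrended at level $j$,* is

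$$R_{\ell,j}=\widehat\Delta_\ell F_{\ell,j},\qquad F_{\ell,j}=(W-I_jW)^2-(I_\ell W-I_jW)^2. \tag{2.3}$$

The choice $j=-1$ means no detrending. All of $R_{\ell,-1},\dots,R_{\ell,\ell}$ together require $\mathcal O(h_\ell^{-d})$ runs.

For the coarsest term, let $R_*=W(U)^2K_*(\cdot,U)$, where $K_*$ is the kernel of $\Pi_0$ and $U$ is uniform on $\Theta$. The estimator is

$$\widehat{\mathbb V}=\overline R_*+\sum_{\ell=0}^{L-1}\overline R_{\ell,j_\ell}, \tag{2.4}$$

where the bars denote averages of $M_*$ and $M_\ell$ independent replications. Every replication uses new uniform points.

## 3. Theoretical Framework for Detrended Metamodeling

Throughout, the parameters satisfy

$$0<\nu<d/2,\qquad \nu\le t\le\nu+d/2,\qquad \sigma\ge0,\qquad r>\max\{\nu+d/2,\sigma\}. \tag{3.1}$$

**Assumption 3.1.** We have $\sup_\theta|Z(\theta)|_4\le1$. For every $\ell\ge0$, some random $q_\ell\in\mathcal S_\ell$ satisfies $\sup_\theta|Z(\theta)-q_\ell(\theta)|_4\le h_\ell^\nu$.

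**Assumption 3.2.** For every square integrable random variable $\xi$ and every $\ell\ge0$, the function $f_\xi(\theta)=\mathbb E[\xi Z(\theta)]$ satisfies $\operatorname{dist}(f_\xi,\mathcal S_\ell)\le h_\ell^t|\xi|_2$.

**Assumption 3.3.** For every $\ell\ge0$, $\operatorname{dist}(\mathbb V,\mathcal S_\ell)\le h_\ell^\sigma$.

Let $\mathcal F=\mathcal F(\nu,t,\sigma)$ be the class of such outputs. Other constants in the assumptions are absorbed by rescaling $\mathcal Y$. No smoothness of the mean is assumed.

Assumption 3.1 is Hölder–Zygmund smoothness in fourth mean. After rescaling, the Lipschitz and moment conditions of [19] imply it with $\nu=1$.

The functions $f_\xi$ with $|\xi|_2\le1$ form the unit ball of the reproducing kernel space of the covariance. Thus Assumption 3.2 depends only on the covariance, and it also holds for $W$. For $t=\nu$ it follows from Assumption 3.1, because $\mathbb E[\xi q_\ell]\in\mathcal S_\ell$. Likewise, Assumption 3.3 adds nothing when $\sigma=0$.

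Define

$$D=d-2\nu,\qquad \sigma_0=\nu+\frac{2\nu(t-\nu)}d,\qquad \alpha=\max\{\sigma,\sigma_0\}.$$

Then $t-\sigma_0=(t-\nu)D/d$. The operators $I_\ell$ reproduce $\mathcal S_\ell$ and have bounded Lebesgue constants, so Assumption 3.1 gives

$$\sup_\theta|(W-I_\ell W)(\theta)|_4\lesssim h_\ell^\nu,\qquad \ell\ge-1. \tag{3.2}$$

### 3.1. Bias

Write $b_{\ell,j}=\Delta_\ell\mathbb V-\mathbb ER_{\ell,j}$.

**Proposition 3.4.** *Under Assumptions 3.1 and 3.2, $b_{\ell,-1}=0$, and*

$$\|b_{\ell,j}\|\lesssim h_j^{-D/2}h_\ell^t\qquad(0\le j\le\ell).$$

*Proof.* The function $F_{\ell,j}$ differs from $W^2-2W I_jW$ by an element of $\mathcal S_\ell^{(2)}$, which $\Delta_\ell$ annihilates. Hence

$$b_{\ell,j}=2\Delta_\ell\mathbb E[W I_jW]=2\sum_{i=0}^j\Delta_\ell\mathbb E\big[W\,(I_i-I_{i-1})W\big].$$

On a cube $Q\in\mathcal Q_i$ we have $(I_i-I_{i-1})W=\sum_x\xi_xp_x$. Here $x$ ranges over the boundedly many nodes in $Q$, the $p_x$ are the Lagrange polynomials extended by zero outside $Q$, and $\xi_x=(W-I_{i-1}W)(x)$.

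By (3.2), $|\xi_x|_2\lesssim h_i^\nu$. Assumption 3.2 therefore places $f_x=\mathbb E[\xi_xW]$ within $\mathcal O(h_i^\nu h_\ell^t)$ of $\mathcal S_\ell$. Since $p_x$ is bounded and $p_x\mathcal S_\ell\subset\mathcal S_\ell^{(2)}$,

$$\|\Delta_\ell(p_xf_x)\|\lesssim h_i^\nu h_\ell^t .$$

This function is supported in $Q$, and there are $h_i^{-d}$ cubes. The $i$th summand thus has norm $\mathcal O(h_i^{\nu-d/2}h_\ell^t)$. As $D>0$, the sum over $i$ is bounded by a constant times its last term. ∎

### 3.2. Variance

**Proposition 3.5.** *Under Assumption 3.1, $\mathbb E\|R_{\ell,j}\|^2\lesssim(h_\ell h_j)^{2\nu}$ for $-1\le j\le\ell$.*

*Proof.* We have

$$F_{\ell,j}=(W-I_\ell W)\big[2(W-I_jW)-(W-I_\ell W)\big].$$

By (3.2) and the Cauchy–Schwarz inequality, $|F_{\ell,j}(\theta)|_2\lesssim h_\ell^\nu h_j^\nu$. Now apply (2.2). ∎

Detrending thus multiplies the usual variance bound by $h_j^{2\nu}$. The two propositions also force some smoothness on $\mathbb V$.

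**Proposition 3.6.** *For outputs in $\mathcal F$, $\|\mathbb V-\Pi_L\mathbb V\|\lesssim h_L^\alpha$, and the estimator (2.4) satisfies*

$$\operatorname{MISE}\lesssim h_L^{2\alpha}+\frac1{M_*}+\sum_{\ell<L}\left(\|b_{\ell,j_\ell}\|^2+\frac{(h_\ell h_{j_\ell})^{2\nu}}{M_\ell}\right). \tag{3.3}$$

*Proof.* Take $j=\lfloor2\ell(t-\nu)/d\rfloor$, which lies in $[0,\ell]$. Then

$$\|\Delta_\ell\mathbb V\|\le\|\mathbb ER_{\ell,j}\|+\|b_{\ell,j}\|\lesssim(h_\ell h_j)^\nu+h_j^{-D/2}h_\ell^t\lesssim h_\ell^{\sigma_0}.$$

Summing over $\ell\ge L$ gives the first claim with exponent $\sigma_0$, and Assumption 3.3 gives it with exponent $\sigma$.

The bias $\mathbb V-\mathbb E\widehat{\mathbb V}$ is the orthogonal sum of $\mathbb V-\Pi_L\mathbb V$ and the $b_{\ell,j_\ell}$. The variances add by independence. ∎

### 3.3. Computational Complexity

Let $\mathcal C(\epsilon)$ be the smallest budget with which some procedure has $\operatorname{MISE}\le\epsilon^2$ for every output in $\mathcal F$.

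**Theorem 3.7.** *Under (3.1), $\mathcal C(\epsilon)\asymp\Psi(\epsilon)$ as $\epsilon\to0$, where*

$$
\Psi(\epsilon)=
\begin{cases}
\epsilon^{-2-D/\alpha}, & \text{(i) }\ \alpha\ge t,\\[2pt]
\epsilon^{-2-D/t}, & \text{(ii) }\ \alpha<t,\ D^2<4\nu t,\\[2pt]
\epsilon^{-2-D/t}\,|\log\epsilon|^{2+2\nu/D}, & \text{(iii) }\ \alpha<t,\ D^2=4\nu t,\\[2pt]
\epsilon^{-2-D/\alpha+4\nu(t-\alpha)/(D\alpha)}, & \text{(iv) }\ \alpha<t,\ D^2>4\nu t.
\end{cases}
$$

*The estimator (2.4) attains this order with a non-adaptive design.*

**Theorem 3.8.** *Under (3.1), each of the following problems has minimax cost of exact order $\epsilon^{-2-D/\alpha}$.*

*(a) Estimating $\mathbb V$ over $\mathcal F$ by linear smoothers (2.1).*

*(b) Estimating $\mu$ by arbitrary procedures, over the outputs in $\mathcal F$ with $\sup|\mu|\le1$ and $\inf_{q\in\mathcal S_\ell}\sup|\mu-q|\le h_\ell^\alpha$ for all $\ell$.*

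The proofs are completed in Appendix A. When $\alpha<t$, the cost exponents in the two theorems differ by

$$\frac{t-\alpha}{\alpha}\min\Big\{\frac Dt,\frac{4\nu}D\Big\}>0 .$$

If $\sigma=0$, this happens for every $t>\nu$. In case (ii), $\mathbb V$ costs only as much as a mean function of the greater smoothness $t$. In case (iv) with $\sigma\le\sigma_0$, the cost is $\epsilon^{-d/\alpha}$, the order of the number of cubes in the finest grid. For $t=\nu$ and $\sigma=0$, both theorems give the exponent $d/\nu=2\phi$ of [19].

**Example.** Consider a Gaussian output whose covariance is bounded, in the positive semidefinite order, by a multiple of the periodic Matérn covariance (4.1). After rescaling it belongs to $\mathcal F(\nu,\nu+d/2,0)$; see Appendix B.1. This covers periodic solutions of

$$(1-\nabla^2)^{\nu/2+d/4}\,\mathcal Y=g\cdot(\text{white noise})$$

with unknown bounded measurable $g$. For this class $\alpha=2\nu$. With $\phi=d/(2\nu)$, the worst-case costs over the class are as follows.

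| Range | MLMC bound using only $\nu$ | Best linear smoother | Minimax cost |
|---|---|---|---|
| $1<\phi<3$ | $\epsilon^{-2\phi}$ | $\epsilon^{-1-\phi}$ | $\epsilon^{-4\phi/(1+\phi)}$ |
| $\phi=3$ | $\epsilon^{-6}$ | $\epsilon^{-4}$ | $\epsilon^{-3}\log^{5/2}(1/\epsilon)$ |
| $\phi>3$ | $\epsilon^{-2\phi}$ | $\epsilon^{-1-\phi}$ | $\epsilon^{-\phi}$ |

The operator $1-\nabla^2$ in three dimensions falls in the middle row.

The upper bound extends to higher moments, as shown in Appendix A.3.

**Proposition 3.9.** *Fix an integer $p\ge2$ and assume (3.1). Suppose that Assumption 3.1 holds with $|\cdot|_{2p}$, that Assumption 3.2 holds, and that Assumption 3.3 holds for $\mathbb EZ^p$. Then $\mathbb EZ^p$ can be estimated with MISE at most $\epsilon^2$ from $\mathcal O_p(\Psi(\epsilon))$ runs.*

One calculation underlies both directions of Theorem 3.7. At mesh width $h$, Proposition 3.4 allows detrending on cubes of side $H$ within a bias tolerance $\eta$, where

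$$H(h,\eta)=\min\{1,(h^t/\eta)^{2/D}\}.$$

The resulting product of cost and variance is

$$\rho(h,\eta)=h^{-D}H(h,\eta)^{2\nu}=\min\{h^{-D},\ \eta^{-4\nu/D}h^{4\nu t/D-D}\}.$$

**Lemma 3.10.** *Let $0<\eta<1$ and $\eta^{1/\alpha}\le h\le1$, and write $H=H(h,\eta)$.*

*(a) We have $h\le H$, $\ \eta\le(hH)^\nu$ and $\eta H^{D/2}\le h^t$.*

*(b) Put $h_*(\eta)=\eta^{1/t}$ in case (ii), and $h_*(\eta)=\eta^{1/\alpha}$ in cases (i) and (iv). In these cases $\rho(h_*,\eta)=\eta^2\Psi(\eta)$, and there is a constant $\kappa>0$ such that*

$$\rho(h,\eta)\le\rho(h_*,\eta)\min\{h/h_*,h_*/h\}^{\kappa}.$$

*(c) In case (iii), $\rho(h,\eta)\le\eta^{-D/t}$, with equality if $h^t\le\eta$.*

*Proof.* Since $\eta\le h^{\sigma_0}$, we have $H\ge h^{2(t-\sigma_0)/D}=h^{2(t-\nu)/d}\ge h$. Hence $(hH)^\nu\ge h^{\sigma_0}\ge\eta$. The last inequality in (a) follows from the definition of $H$.

As a function of $h$, $\rho$ is continuous. It is a power with exponent $-D$ above $\eta^{1/t}$ and exponent $(4\nu t-D^2)/D$ below. In case (i) only the first range occurs. This gives (b) and (c). ∎

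## 4. Lower Bounds

This section constructs a family of outputs whose variance functions differ through a weak correlation between two scales. The same family serves for arbitrary procedures and for linear smoothers.

### 4.1. A Family of Hard Simulation Models

Identify $\Theta$ with the torus and put $s=\nu+d/2$. Let $\mathcal H^u$ be the Sobolev space with norm $\|f\|_u^2=\sum_k(1+|k|^2)^u|\hat f(k)|^2$. Let $G$ be the continuous centered Gaussian field with covariance

$$\sum_{k\in\mathbb Z^d}(1+|k|^2)^{-s}e^{2\pi \mathrm i k\cdot(\theta-\theta')}. \tag{4.1}$$

Its reproducing kernel space is $\mathcal H^s$.

We use compactly supported orthonormal wavelets of class $C^r$ [8]. For each $\ell\ge\ell_0$, with $\ell_0$ a constant, select $N_\ell\asymp h_\ell^{-d}$ tensor product wavelets $\psi_{\ell,i}$ with disjoint supports inside $(0,1)^d$. They are orthonormal across all $(\ell,i)$, and $\sup|\partial^\beta\psi_{\ell,i}|\lesssim h_\ell^{-d/2-|\beta|}$ for $|\beta|\le r$.

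Let $0<\eta<1$. Call a finite nonempty set $\Lambda$ of levels $\ell\ge\ell_0$ *admissible* if $\eta\le h_\ell^\alpha$ on $\Lambda$, and either $|\Lambda|=1$ or $h_\ell^t\le\eta$ on $\Lambda$. Put $H_\ell=H(h_\ell,\eta)$. In the second case the $H_\ell$ belong to a geometric sequence with ratio $2^{-2t/D}$. So in both cases every interval $[x,2x]$ contains boundedly many of them.

For $\ell\in\Lambda$, define the random wave

$$X_\ell(\theta)=\sqrt2\cos\big(2\pi(k_\ell\cdot\theta+\varphi_\ell)\big),$$

with $k_\ell$ uniform on $\{1,\dots,\lceil1/H_\ell\rceil\}^d$ and $\varphi_\ell$ uniform on $[0,1]$. Let $\zeta$ be a symmetric random sign. All these variables and $G$ are independent. For a deterministic array of signs $\tau=(\tau_{\ell,i})$, set

$$\mathcal Y_\tau=\zeta+G+\sum_{\ell\in\Lambda}H_\ell^\nu X_\ell(1+g_\ell),\qquad g_\ell=\eta H_\ell^{-2\nu}h_\ell^{d/2}\sum_i\tau_{\ell,i}\psi_{\ell,i}. \tag{4.2}$$

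We have $\mathbb EX_\ell=0$ and $\mathbb EX_\ell^2=1$. Because the supports are disjoint, $g_\ell^2$ does not depend on $\tau$. Therefore

$$\mathbb V_\tau=\mathbb V_0+2\eta\sum_{\ell,i}h_\ell^{d/2}\tau_{\ell,i}\psi_{\ell,i}, \tag{4.3}$$

where $\mathbb V_0$ does not depend on $\tau$. The following lemmas are proved in Appendix B.

**Lemma 4.1.** *There is a constant $c_0>0$ such that $c_0\mathcal Y_\tau\in\mathcal F$ for all $\eta$, all admissible $\Lambda$ and all $\tau$.*

**Lemma 4.2.** *Put $v_{\ell,i}=h_\ell^sX_\ell\psi_{\ell,i}$. There is a constant $B$ such that, for every realization,*

$$\sum_{\ell,i}\langle v_{\ell,i},e\rangle_s^2\le B\|e\|_s^2\qquad(e\in\mathcal H^s). \tag{4.4}$$

*The same holds with every $X_\ell$ replaced by $1$.*

### 4.2. Arbitrary Adaptive Procedures

The next lemma follows the adaptive sensing argument of Arias-Castro, Candès and Davenport [2].

**Lemma 4.3.** *Let $\mathcal Y_\tau=G+A+\sum_a\tau_a\lambda_av_a$, where the sum is finite and the $\lambda_a>0$ are constants. Suppose that $A$ and the $v_a$ are random elements of $\mathcal H^s$, jointly independent of $G$, with a law not depending on $\tau$, and that the $v_a$ satisfy (4.4). Let $P_\tau$ be the law of the data of a procedure with budget $T$. If $\tau^a$ denotes $\tau$ with sign $a$ reversed, then*

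$$\sum_a\lambda_a^{-2}\operatorname{KL}(P_\tau\,\|\,P_{\tau^a})\le2BT.$$

*Proof.* Add to the data the procedure's randomization and the values of $(A,(v_a))$ for all streams. This can only increase the divergences.

Consider a run at $(\theta,m)$. Take the representer in $\mathcal H^s$ of evaluation at $\theta$. Let $e$ be its component orthogonal to the representers of the points already run on stream $m$.

By successive Gaussian conditioning, the new output given the past is normal with variance $\|e\|_s^2$. Its mean is $\sum_a\tau_a\lambda_a\langle v_a,e\rangle_s$ plus a function of the observed past that does not involve $\tau$.

If $e=0$, the run contributes no divergence. Otherwise, reversing sign $a$ contributes $2\lambda_a^2\langle v_a,e\rangle_s^2/\|e\|_s^2$. Divide by $\lambda_a^2$, sum over $a$ using (4.4), and apply the chain rule over the runs. ∎

**Proposition 4.4.** *There is a constant $c>0$ with the following property. If $\Lambda$ is admissible and*

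$$T\le c\,|\Lambda|\,\eta^{-2}\min_{\ell\in\Lambda}\rho(h_\ell,\eta),$$

*then every procedure with budget $T$ has $\operatorname{MISE}\ge c|\Lambda|\eta^2$ for some output (4.2).*

*Proof.* We use Assouad's method [17]. The family (4.2) has the form required in Lemma 4.3, with $\lambda_{\ell,i}=\eta(h_\ell H_\ell)^{-\nu}$. Let $k_{\ell,i}$ be the divergence for reversing sign $(\ell,i)$, averaged over uniform $\tau$. Since $h_\ell^d\lambda_{\ell,i}^2=\eta^2/\rho(h_\ell,\eta)$, the lemma gives

$$\sum_{\ell,i}h_\ell^dk_{\ell,i}\le2Bc|\Lambda|.$$

Put $S=\sum_\ell N_\ell h_\ell^d\asymp|\Lambda|$. For small $c$, the right-hand side is at most $S/2$.

Estimate $\tau_{\ell,i}$ by the sign of $\langle\widehat{\mathbb V}-\mathbb V_0,\psi_{\ell,i}\rangle$. By (4.3) and orthonormality, each wrong sign contributes at least $4\eta^2h_\ell^d$ to the squared error. By the inequalities of Pinsker and Jensen, the average probability of a wrong sign is at least $\frac12(1-\sqrt{k_{\ell,i}/2})$. A second use of Jensen's inequality bounds the average MISE below by

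$$2\eta^2\sum_{\ell,i}h_\ell^d\Big(1-\sqrt{k_{\ell,i}/2}\Big)\ge\eta^2S. \qquad∎$$

### 4.3. Linear Smoothers of Sample Variances

**Proposition 4.5.** *Let $\Lambda=\{\ell\}$ be admissible and put $h=h_\ell$. Every linear smoother (2.1) with budget $T$ has*

$$\operatorname{MISE}\gtrsim\min\{\eta^2,h^{-D}/T\}$$

*for some output (4.2).*

*Proof.* We bound the MISE averaged over $\tau$, so we may condition on the design and weights. Drop the index $\ell$. Let $n_p$ be the number of streams used in $\mathcal V_p$, and define

$$\mathcal L_mf=\sum_{p:\ \mathcal V_p\text{ uses stream }m}\frac{f(\theta_p)}{n_p}\,w_p,\qquad \mathcal L=\sum_m\mathcal L_m,\qquad z=\sum_{i=1}^N\langle\mathcal L\psi_i,\psi_i\rangle .$$

The rank of $\mathcal L_m$ is at most the number $T_m$ of runs on stream $m$.

*Bias.* We have $\mathbb E\widehat{\mathbb V}=w_0+\mathcal L\mathbb V_\tau$. By (4.3), the squared bias averaged over $\tau$ is at least

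$$4\eta^2h^d\sum_i\|\mathcal L\psi_i-\psi_i\|^2\ge4\eta^2h^d\,\frac{(N-z)^2}{N}. \tag{4.5}$$

*Variance.* Each stream consists of three independent centered parts: $\zeta_m$, $G_m$ and the wave term. Expand the sample variances into products of two such parts. The products $\zeta_mG_m$ contribute $2\sum_m\zeta_m\mathcal L_mG_m$ to the estimator. Each is uncorrelated with every product of a different pair of parts. The integrated variance is therefore at least

$$4\sum_m\mathbb E\|\mathcal L_mG\|^2=4\sum_m\|\mathcal L_m\|^2_{\mathrm{HS}(\mathcal H^s,L^2)}\ge\frac{4h^{2s}}B\sum_{m,i}\|\mathcal L_m\psi_i\|^2 .$$

The last step uses Lemma 4.2 with $X_\ell=1$.

The matrix $(\langle\mathcal L_m\psi_i,\psi_{i'}\rangle)_{i,i'}$ has rank at most $T_m$. Its trace is thus at most $\sqrt{T_m}$ times its Frobenius norm in absolute value. Summing over $m$ and using the Cauchy–Schwarz inequality gives $z^2\le T\sum_{m,i}\|\mathcal L_m\psi_i\|^2$. Hence the integrated variance is $\gtrsim h^{2s}z^2/T$.

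If $z\le N/2$, then (4.5) is $\gtrsim\eta^2$. Otherwise the variance is $\gtrsim h^{2s-2d}/T=h^{-D}/T$. ∎

## 5. Procedures for Detrended Multilevel Metamodeling

### 5.1. A Procedure for a Target Accuracy

**Algorithm 1.** The inputs are $\epsilon\in(0,1)$ and the parameters in (3.1).

1. Let $L$ be the least integer with $h_L^\alpha\le\epsilon$.
2. In case (iii), set $\eta_\ell=\epsilon/\sqrt L$. Otherwise set $m_\ell=\min\{h_\ell/h_*,h_*/h_\ell\}$ and $\eta_\ell=\epsilon\,m_\ell^{\kappa D/(8\nu)}$, with $h_*=h_*(\epsilon)$ and $\kappa$ from Lemma 3.10.
3. If $H(h_\ell,\eta_\ell)=1$, set $j_\ell=-1$. Otherwise let $j_\ell$ be the largest $j$ with $h_j\ge H(h_\ell,\eta_\ell)$.
4. With $\rho_\ell=\rho(h_\ell,\eta_\ell)$, return (2.4) for
$$M_*=\lceil\epsilon^{-2}\rceil,\qquad M_\ell=\Big\lceil\epsilon^{-2}h_\ell^d\sqrt{\rho_\ell}\sum_{k<L}\sqrt{\rho_k}\Big\rceil .$$

**Proposition 5.1.** *As $\epsilon\to0$, Algorithm 1 uses $\mathcal O(\Psi(\epsilon))$ runs and has MISE $\mathcal O(\epsilon^2)$ uniformly over $\mathcal F$.*

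*Proof.* For $\ell<L$ we have $\eta_\ell\le\epsilon<h_\ell^\alpha$, so Lemma 3.10(a) gives $j_\ell\le\ell$.

By Proposition 3.4, $\|b_{\ell,j_\ell}\|\lesssim\eta_\ell$. Moreover, $\sum_\ell\eta_\ell^2\lesssim\epsilon^2$ and $(h_\ell h_{j_\ell})^{2\nu}\lesssim h_\ell^d\rho_\ell$. The right-hand side of (3.3) is therefore $\mathcal O(\epsilon^2)$.

Up to a constant, the number of runs is at most

$$\epsilon^{-2}+h_L^{-d}+\epsilon^{-2}\Big(\sum_{\ell<L}\sqrt{\rho_\ell}\Big)^2 .$$

Lemma 3.10, applied at $h=\epsilon^{1/\alpha}$, gives $h_L^{-d}\lesssim\epsilon^{-2}\rho(h,\epsilon)\lesssim\Psi(\epsilon)$.

In case (iii) we have $D/t=4\nu/D$, so $\rho_\ell\le\epsilon^{-D/t}L^{2\nu/D}$. The last term is then $\mathcal O(\Psi(\epsilon))$. In the other cases,

$$\rho_\ell\le(\epsilon/\eta_\ell)^{4\nu/D}\rho(h_\ell,\epsilon)\le\epsilon^2\Psi(\epsilon)\,m_\ell^{\kappa/2},$$

and $\sum_\ell m_\ell^{\kappa/4}\lesssim1$. ∎

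### 5.2. A Procedure for a Fixed Budget

The parameters $\nu,t,\sigma$ will rarely be known. We therefore compute every detrended refinement and let a second experiment choose their coefficients. This is linear aggregation in the sense of Rigollet and Tsybakov [15].

**Algorithm 2.** The inputs are $T\ge4$, $d$ and $r$. Let $c_1h_\ell^{-d}$ bound the cost of one replication of $(R_{\ell,j})_{-1\le j\le\ell}$, and put $J=\lceil\log_2T\rceil$.

1. For $0\le\ell<J$, run $M_\ell=\lfloor Th_\ell^d/(2c_1J)\rfloor$ replications.
2. Let $\mathcal E$ be the span of $\mathcal S_0^{(2)}$ and all $\overline R_{\ell,j}$ with $M_\ell\ge1$. Choose an orthonormal basis $(e_a)$ of $\mathcal E$.
3. Draw $n=\lfloor T/4\rfloor$ fresh independent pairs $(W_m,U_m)$, with $U_m$ uniform on $\Theta$, and return
$$\widehat{\mathbb V}=\sum_a\Big(\frac1n\sum_{m=1}^nW_m(U_m)^2e_a(U_m)\Big)e_a .$$

**Theorem 5.2.** *Algorithm 2 uses at most $T$ runs. For every $(\nu,t,\sigma)$ satisfying (3.1), there is a constant $C$ such that, for all small $\epsilon$, any budget $T\ge C\Psi(\epsilon)|\log\epsilon|$ gives $\operatorname{MISE}\le\epsilon^2$ throughout $\mathcal F(\nu,t,\sigma)$.*

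*Proof.* Each of steps 1 and 3 uses at most $T/2$ runs. Given $\mathcal E$, each estimated coefficient is unbiased for $\langle\mathbb V,e_a\rangle$. Its variance is at most $\sup_\theta\mathbb EW(\theta)^4/n\le4/n$. Since $\dim\mathcal E\lesssim J^2$,

$$\operatorname{MISE}\le\mathbb E\operatorname{dist}(\mathbb V,\mathcal E)^2+\mathcal O(J^2/T).$$

The last term is $o(\epsilon^2)$, because $\Psi(\epsilon)\gtrsim\epsilon^{-2-D/\max\{t,\alpha\}}$.

Consider Algorithm 1 with accuracy $c\epsilon$, for a small constant $c$. By Proposition 5.1, it spends $\mathcal O(\Psi(c\epsilon))$ runs on each of its levels. For large $C$, Algorithm 2 therefore has at least as many replications on each of them. Thus $\mathcal E$ contains $\Pi_0\mathbb V+\sum_{\ell<L}\overline R_{\ell,j_\ell}$, with $L$ and $j_\ell$ as in Algorithm 1. The bound (3.3) applies to this function and gives a mean squared distance $\mathcal O(c^2\epsilon^2)$ from $\mathbb V$. ∎

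## 6. Conclusion

For the classes $\mathcal F(\nu,t,\sigma)$ with $\nu<d/2$, we determined the order of the minimax cost of variance function estimation. Linear smoothing of sample variances is optimal exactly when $\alpha\ge t$. Otherwise detrending gives a polynomial saving, and the variance function is cheaper than a mean function of equal smoothness.

The results are worst-case orders and count simulation runs only. We have not studied the constants numerically. The lower bound for arbitrary procedures uses non-Gaussian outputs, so the exact cost for Gaussian subclasses remains open. For higher moments only the upper bound is proved.

## Appendix A. Proofs in Section 3

### A.1. Proof of Theorem 3.7

The upper bound is Proposition 5.1, applied with a small multiple of $\epsilon$. For the lower bound we use Lemma 4.1 and Proposition 4.4. The scaling by $c_0$ changes only constants. Let $C$ be a large constant.

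In cases (i), (ii) and (iv), put $\eta=C\epsilon$. Let $\Lambda$ consist of the level with $h_*(\eta)\le h_\ell<2h_*(\eta)$. It is admissible for small $\epsilon$, and $\eta^{-2}\rho(h_\ell,\eta)\asymp\Psi(\epsilon)$. A budget below a small multiple of $\Psi(\epsilon)$ thus leaves a MISE above $\epsilon^2$.

In case (iii), put

$$\eta=C\epsilon|\log\epsilon|^{-1/2},\qquad\Lambda=\{\ell:\eta^{1/\alpha}\le h_\ell\le\eta^{1/t}\}.$$

This set is admissible for small $\epsilon$. For each fixed $C$, $|\Lambda|\sim(1/\alpha-1/t)\log_2(1/\epsilon)$. For large $C$, the risk bound in Proposition 4.4 therefore exceeds $\epsilon^2$, even after scaling by $c_0$. By Lemma 3.10(c), the budget threshold has order

$$|\Lambda|\,\eta^{-2-D/t}\asymp\epsilon^{-2-D/t}|\log\epsilon|^{2+2\nu/D}. \qquad∎$$

### A.2. Proof of Theorem 3.8

*Lower bounds.* Put $\eta=C\epsilon$ and choose $h=h_\ell\in[\eta^{1/\alpha},2\eta^{1/\alpha})$. For (a), Lemma 4.1 and Proposition 4.5 give $T\gtrsim\epsilon^{-2}h^{-D}$.

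For (b), use

$$\mathcal Y_\tau=G+\eta h^{d/2}\sum_i\tau_i\psi_{\ell,i}.$$

By Lemma B.1 and the estimates for $G$ in Appendix B.1, a fixed multiple of this output belongs to the stated class. Lemma 4.3 applies with $v_i=h^s\psi_{\ell,i}$ and $\lambda_i=\eta h^{-\nu}$. The proof of Proposition 4.4 then gives a risk $\gtrsim\eta^2$ whenever $T\le c\eta^{-2}h^{-D}$.

*Upper bounds.* For (a), let $I_\ell^{(2)}$ be nodal interpolation onto $\mathcal S_\ell^{(2)}$, and replace $F_{\ell,j}$ by $W^2-I_\ell^{(2)}(W^2)$. Since $W(\theta)^2$ is a two-stream sample variance, the estimator has the form (2.1).

We have $(I_\ell W)^2\in\mathcal S_\ell^{(2)}$ and $|W^2-(I_\ell W)^2|_2\lesssim h_\ell^\nu$ at every point. Hence the new refinement has mean $\Delta_\ell\mathbb V$ and second moment $\mathcal O(h_\ell^{2\nu})$.

For (b), use $\mathcal Y-I_\ell\mathcal Y$ in place of $F_{\ell,j}$, and $\mathcal Y$ in place of $W^2$ in $R_*$. The refinement has mean $\Delta_\ell\mu$ and second moment $\mathcal O(h_\ell^{2\nu})$, because $\alpha\ge\nu$.

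In both cases the allocation of Algorithm 1, with $\rho_\ell=h_\ell^{-D}$, gives MISE $\mathcal O(\epsilon^2)$. Its cost is $\mathcal O(\epsilon^{-2}h_L^{-D}+h_L^{-d})=\mathcal O(\epsilon^{-2-D/\alpha})$. ∎

### A.3. Proof of Proposition 3.9

Use $p+1$ streams and put $\mathbf W=(\mathcal Y_0-\mathcal Y_1,\dots,\mathcal Y_0-\mathcal Y_p)$ and $P(x)=x_1\cdots x_p$. Conditioning on $\mathcal Y_0$ shows that $\mathbb EP(\mathbf W)=\mathbb EZ^p$. Replace the degree $2r-2$ by $p(r-1)$, replace $W^2$ by $P(\mathbf W)$ in $R_*$, and set

$$F_{\ell,j}=P(\mathbf W)-P(I_\ell\mathbf W)-\nabla P(I_j\mathbf W)\cdot(\mathbf W-I_\ell\mathbf W).$$

This equals

$$\int_0^1\big[\nabla P\big(I_\ell\mathbf W+u(\mathbf W-I_\ell\mathbf W)\big)-\nabla P(I_j\mathbf W)\big]\cdot(\mathbf W-I_\ell\mathbf W)\,du .$$

Hölder's inequality with $p$ factors gives $|F_{\ell,j}(\theta)|_2\lesssim(h_\ell h_j)^\nu$, as in Proposition 3.5.

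The bias is $\Delta_\ell\mathbb E[\nabla P(I_j\mathbf W)\cdot\mathbf W]$. Since $\nabla P(0)=0$, the first factor is the sum over $0\le i\le j$ of $\nabla P(I_i\mathbf W)-\nabla P(I_{i-1}\mathbf W)$. Each component of this difference is a polynomial of degree at most $(p-1)(r-1)$ on every cube of $\mathcal Q_i$. Its values have $|\cdot|_2$-norm $\mathcal O(h_i^\nu)$. Expanding it in a Lagrange basis of that degree gives the bound of Proposition 3.4 by the same argument.

The proofs of Propositions 3.6 and 5.1 use only these two bounds and Assumption 3.3. ∎

## Appendix B. Proofs in Section 4

### B.1. Proof of Lemma 4.1

Let $\|\cdot\|_*$ be either the $L^2(\Theta)$ norm for deterministic functions or $\sup_\theta|\cdot|_4$ for random functions. Say that a $C^r$ function $F$ has *scale $\delta$ and size $a$* if $\|\partial^\beta F\|_*\lesssim a\delta^{-|\beta|}$ for all $|\beta|\le r$.

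**Lemma B.1.** *Let $0<u<r$ and $F=\sum_kF_k$, where $F_k$ has scale $\delta_k\le1$ and size $\delta_k^u$. Suppose that every interval $[x,2x]$ contains boundedly many $\delta_k$. Then $\|F\|_*\lesssim1$, and $F$ is within $\mathcal O(h_\ell^u)$ of an element of $\mathcal S_\ell$, which is random in the second case.*

*Proof.* If $\delta_k\ge h_\ell$, approximate $F_k$ on each cube by a polynomial, with error $\mathcal O(h_\ell^r\delta_k^{u-r})$. For the first norm this is the Bramble–Hilbert lemma. For the second it follows from Taylor's formula and Minkowski's inequality. If $\delta_k<h_\ell$, approximate $F_k$ by zero. Both geometric sums are $\mathcal O(h_\ell^u)$. The bound on $\|F\|_*$ is also a geometric sum. ∎

We now verify the assumptions up to constants. Write $h=h_\ell$ and $H=H_\ell$. By Lemma 3.10(a),

$$\sup|\partial^\beta g_\ell|\lesssim\eta H^{-2\nu}h^{-|\beta|},\qquad \eta H^{-2\nu}\le1,\qquad \sup|\partial^\beta X_\ell|\lesssim H^{-|\beta|}\le h^{-|\beta|}.$$

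The term $\zeta$ is bounded and belongs to $\mathcal S_0$.

*Assumption 3.1.* Let $G_k$ be the part of $G$ with frequencies in the $k$th dyadic shell. By (4.1) and normality, it has scale $h_k$ and size $h_k^\nu$. The term $H^\nu X_\ell$ has scale $H$ and size $H^\nu$. The term $H^\nu X_\ell g_\ell$ has scale $h$ and size $\eta H^{-\nu}\le h^\nu$. Apply Lemma B.1 with $u=\nu$.

*Assumption 3.2.* Let $|\xi|_2\le1$ and use the $L^2(\Theta)$ norm. The real Fourier coefficients of $G_k$ are orthogonal random variables with variances $\mathcal O(h_k^{2s})$. Those of $X_\ell$ are orthogonal with variances at most $H^d$.

By Bessel's inequality, $\mathbb E[\xi G_k]$ has scale $h_k$ and size $h_k^s\le h_k^t$. In the same way, $\mathbb E[\xi X_\ell]$ has scale $H$ and size $H^{d/2}$. Hence $H^\nu\mathbb E[\xi X_\ell]$ has size $H^s\le H^t$. By the product rule, $H^\nu g_\ell\mathbb E[\xi X_\ell]$ has scale $h$ and size $\eta H^{D/2}\le h^t$. Apply Lemma B.1 with $u=t$.

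*Assumption 3.3.* The function $\mathbb V_\tau$ is a constant plus $\sum_\ell H_\ell^{2\nu}(2g_\ell+g_\ell^2)$. The $\ell$th term has scale $h$ and size $\eta\le h^\alpha$. Apply Lemma B.1 with $u=\alpha\ge\sigma$.

All constants are uniform, so a single factor $c_0$ suffices. ∎

For the example in Subsection 3.3, let $Z$ be Gaussian with covariance at most (4.1). Then $(Z-I_\ell Z)(\theta)$ is normal, with variance at most that of $(G-I_\ell G)(\theta)$. This gives Assumption 3.1. Domination of covariances also gives $\|f_\xi\|_s\le|\xi|_2$. Splitting $f_\xi$ into dyadic frequency shells and applying Lemma B.1 gives Assumption 3.2 with $t=s$.

### B.2. Proof of Lemma 4.2

For real coefficients $c_{\ell,i}$, put $f_\ell=\sum_ic_{\ell,i}v_{\ell,i}$ and $a_\ell^2=\sum_ic_{\ell,i}^2$. Disjoint supports and the derivative bounds above give

$$\|f_\ell\|_u\lesssim h_\ell^{s-u}a_\ell$$

for $u=0$ and $u=r$. By Hölder's inequality for the Fourier coefficients, this holds for all $u\in[0,r]$.

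Put $\gamma=\min\{s,r-s\}>0$. For $\ell\le\ell'$,

$$|\langle f_\ell,f_{\ell'}\rangle_s|\le\|f_\ell\|_{s+\gamma}\|f_{\ell'}\|_{s-\gamma}\lesssim2^{-\gamma(\ell'-\ell)}a_\ell a_{\ell'} .$$

Summing gives $\|\sum_{\ell,i} c_{\ell,i}v_{\ell,i}\|_s^2\le B\sum_{\ell,i} c_{\ell,i}^2$. The inequality (4.4) is the same bound for the adjoint map. The argument is unchanged when $X_\ell=1$. ∎
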